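\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Stationarity for noisy pairwise comparisons: a dichotomy under additive gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A comparison of two independent noisy evaluations need not favor the decision with the smaller expected loss. We ask whether a learner can at least find a point that is stationary for the comparisons, meaning that no small move is preferred to first order. We consider smooth, confining, possibly nonconvex objectives on $\R^d$, perturbed by a bounded random linear term in $k$ fixed coordinates and by independent smooth value noise, such as Gaussian noise. If the linear term is symmetric or supported on a line, the algorithm of Wang, Wang and Johansson reaches accuracy $\varepsilon$ with $\mathcal{O}(d^2\varepsilon^{-6})$ comparisons. For every other law of this term, and every large enough smoothness constant, all randomized algorithms need $2^{\Omega(d)}$ queries at a fixed accuracy, and $\Omega(\varepsilon^{-(d-k-10)})$ queries for fixed $d\ge k+11$. Exhaustive search is therefore nearly optimal. The lower bounds hold even if the noise law is known and exact derivatives of the objective are available.
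\end{abstract}

\end{frontmatter}

\section{Introduction}

In preference-based optimization, a learner proposes two decisions and is told which one performed better. The two outcomes are often produced under different random conditions. Two controllers may face different disturbances, or two recommendations may be shown to different users. The feedback then depends on the whole distribution of the loss, and not only on its mean.

\cite{wang2025} study this situation. Their algorithm compares the current decision with a random perturbation of it and steps toward the winner. They state a bound of order $T^{-1/2}+\sigma+\sigma_f$ on the average gradient norm of the expected loss $F$ after $T$ steps, where $\sigma$ and $\sigma_f$ measure the gradient noise and the value noise. Some residual is to be expected, because the comparisons are biased. One may hope to remove it by measuring stationarity through the comparisons themselves, that is, by asking for a point at which the mean update of the algorithm is small. We determine when this is possible under additive gradient noise.

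Polynomial guarantees are known when the comparisons are governed by a single objective \citep{yue2009,jamieson2012,tang2024,elbakkali2026}. The closest work is \cite{chen2026}, which introduces the \emph{comparison gradient} and the notion of stationarity used here. In their model, both decisions are evaluated on the same sample function. The comparison gradient is then a constant multiple of $\nabla F$, and $\mathcal{O}(d^2\varepsilon^{-6})$ comparisons suffice. Their lower bounds are polynomial and concern estimation at one point. Exponential lower bounds are known for general fixed-point problems \citep{hirsch1989,chenteng2007} and for nonconvex--nonconcave min-max problems \citep{bernasconi2026}. Symmetric equilibria of min-max problems are also computationally hard \citep{anagnostides2025}. In those results, the part of the vector field that is not a gradient is chosen by the adversary. In our problem, that part is prescribed by the noise, is known to the learner, and may involve only two coordinates. The adversary can add only a gradient.

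We prove a dichotomy over all bounded laws of the gradient noise. If the law is symmetric or supported on a line, the algorithm of \cite{wang2025} converges at a polynomial rate with no residual. In the symmetric case this also holds for the original measure $\|\nabla F\|$. For every other law, and a large enough smoothness constant, a constant residual persists for exponentially many queries, whatever the algorithm. In fixed dimension the optimal rate is then $T^{-1/(d\pm\mathcal{O}(1))}$, where the additive constant depends only on the number of noisy coordinates. The lower bounds use nonconvex objectives. They concern stationarity for the comparisons, not $\|\nabla F\|$.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} classifies the noise laws and proves the upper and lower bounds. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} lists what remains open.

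\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean and operator norms and $DH$ for the Jacobian of $H$. Vector fields are identified with $1$-forms, and $\dd$ is the exterior derivative. Positive constants $c,C$ may change from line to line. They may depend on the noise law and, in upper bounds, on $L$, but never on $d$, $T$ or $\varepsilon$.

\section{Problem statement}\label{sec:problem}

Write $x=(y,z)\in\R^k\times\R^{d-k}$ and consider the loss
\begin{equation}\label{eq:model}
f(x,\xi)=F(x)+\langle a,y\rangle+\nu,\qquad \xi=(a,\nu).
\end{equation}
A comparison of $x_1$ and $x_2$ returns $\mathrm{sgn}(f(x_1,\xi)-f(x_2,\zeta))$, where $\xi$ and $\zeta=(a',\nu')$ are fresh independent samples. The law of $\xi$, including $k$, stays fixed as $d$ grows.

\begin{assumption}\label{as:noise}
The variables $a\in\R^k$ and $\nu\in\R$ are independent and have mean zero. Moreover, $\|a\|\le\bar a<\infty$, the variance of $\nu$ is finite, and $\nu-\nu'$ has a positive density $\rho$ in the Schwartz class.
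\end{assumption}

Gaussian and centered Gumbel $\nu$ both qualify. They give the Thurstone and Bradley--Terry models. We call $a$ \emph{symmetric} if $a$ and $-a$ have the same law.

\begin{assumption}\label{as:objective}
The function $F$ is $C^2$, with $\|\nabla F\|\le L$ and $\|\nabla^2F\|\le L$. For every $a$ in the support of the noise,
\begin{align*}
\langle\nabla_yF(x)+a,y\rangle&\ge\|y\| &&\text{if }\|y\|\ge4,\\
\langle\nabla_zF(x),z\rangle&\ge0 &&\text{if }\|z\|\ge4.
\end{align*}
\end{assumption}

Thus every sample loss is nondecreasing outward from $\mathcal X=\{\|y\|\le4,\ \|z\|\le4\}$. The assumptions of \cite{wang2025} hold on $\mathcal X$, with $\sigma^2=\E\|a\|^2$ and $\sigma_f^2=\E\nu^2+16\sigma^2$.

Let $P(\tilde x,x)=\Pr(f(\tilde x,\xi)>f(x,\zeta))$ and $\Delta=\langle a-a',y\rangle$. Conditioning on $a,a'$ and differentiating gives
\begin{equation}\label{eq:v}
\begin{gathered}
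\nabla_{\tilde x}P(\tilde x,x)\big|_{\tilde x=x}=\kappa(y)\,v(x),\\
v(x)=\nabla F(x)+(b(y),0),\\
\kappa(y)=\E[\rho(\Delta)],\qquad b(y)=\E[\rho(\Delta)a]/\kappa(y).
\end{gathered}
\end{equation}
The first line is the comparison gradient of \cite{chen2026}, computed for independent samples. We call $x$ \emph{$\varepsilon$-stationary for the comparisons} if $\|v(x)\|\le\varepsilon$. On $\mathcal X$ we have $c\le\kappa\le C$, so the normalization only affects constants there.

An exact solution always exists. By Brouwer's theorem, some $x\in\mathcal X$ equals the projection of $x-v(x)$ onto $\mathcal X$. Since $b(y)$ is a weighted average of $a$, Assumption~\ref{as:objective} forces $v(x)=0$. The question is how many queries it takes to find an approximate solution.

\section{Main results}\label{sec:main}

\subsection{Algorithm}

Starting from $x_1=0$, the algorithm of \cite{wang2025} draws $u_t$ uniformly from the unit sphere and sets
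\begin{equation}\label{eq:alg}
\begin{aligned}
g_t&=\frac d\delta\,\mathrm{sgn}\big(f(x_t+\delta u_t,\xi_t)-f(x_t,\zeta_t)\big)u_t,\\
x_{t+1}&=x_t-\eta g_t .
\end{aligned}
\end{equation}
Up to smoothing error, the mean of $g_t$ points along $v$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:noise}, $b$ is smooth, $\|b\|\le\bar a$, $\|Db\|\le C$, and $1/\kappa(y)\le C(1+\|y\|)$. If Assumption~\ref{as:objective} also holds and $\delta\le1$, then
\begin{equation}\label{eq:mean}
\big\|\E[g_t\mid x_t]-2\kappa(y_t)v(x_t)\big\|\le C\delta\kappa(y_t).
\end{equation}
\end{lemma}

\textit{Proof.} Smoothness and $\|b\|\le\bar a$ follow from \eqref{eq:v}. Let $m_i=\Pr(\langle a,y\rangle\in[i,i+1))$ for integers $i$. Since $\rho$ is positive on $[-1,1]$, we have $\kappa\ge c\sum_im_i^2$. At most $2\bar a\|y\|+2$ of the $m_i$ are nonzero, which gives the bound on $1/\kappa$. For every integer $j$,
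\[
\Pr(\Delta\in[j,j+1))\le\sum_im_i(m_{i+j}+m_{i+j+1})\le C\kappa .
\]
The rapid decay of $\rho$ and $\rho'$ now yields, for each fixed $R$,
\begin{equation}\label{eq:dom}
\E\sup_{|\theta|\le R}(\rho+|\rho'|)(\Delta+\theta)\le C_R\,\kappa(y).
\end{equation}
This bounds $Db=\E[\rho'(\Delta)(a-b)(a-a')^\top]/\kappa$. With $R=L+\bar a$, it also bounds the Hessian of $P(\cdot,x)$ by $C\kappa(y)$ on the unit ball around $x$. By the divergence theorem, as in \cite{flaxman2005}, $\E[g_t\mid x_t]$ is the average of $2\nabla P(\cdot,x_t)$ over the ball of radius $\delta$ around $x_t$. This proves \eqref{eq:mean}. \hfill$\square$

\subsection{Classification of the noise}

\begin{lemma}\label{lem:curl}
Under Assumption~\ref{as:noise}:
\begin{enumerate}
\item $b\equiv0$ if and only if $a$ is symmetric;
\item if $a$ is supported on a line, then $b$ is a gradient;
\item if $a$ is neither symmetric nor supported on a line, then $Db(y^\circ)$ is not symmetric for some $\|y^\circ\|\le1$.
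\end{enumerate}
\end{lemma}

\textit{Proof.} The density $\rho$ is even. If $a$ is symmetric, replacing $(a,a')$ by $(-a,-a')$ gives $b=-b$. If $a$ is always a multiple of a vector $e$, then $b(y)$ is $e$ times a function of $\langle e,y\rangle$, and hence a gradient.

Suppose that $a$ is not symmetric, and put $\mu_j(y)=\E\langle a,y\rangle^j$. A bounded law is determined by its moments, so there is a least odd $l\ge3$ with $\mu_l\not\equiv0$. By independence,
\[
\E[\Delta^ja]=\sum_{i=0}^j(-1)^i\binom ji\frac{\mu_i\,\dd\mu_{j-i+1}}{j-i+1}.
\]
For even $j$, one of the two indices in each term is odd. The sum therefore vanishes for even $j<l-1$ and equals $\dd\mu_l/l$ for $j=l-1$. For $j=l+1$ it equals
\[
\frac{\dd\mu_{l+2}}{l+2}+\frac{l+1}2(\mu_2\,\dd\mu_l-\mu_l\,\dd\mu_2).
\]
Write $\rho_j=\rho^{(j)}(0)$ and $\beta=\kappa b$. Taylor expansion at $y=0$ gives
\begin{align*}
\kappa&=\rho_0+\rho_2\mu_2+\mathcal O(\|y\|^4),\\
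\beta&=\frac{\rho_{l-1}}{l!}\,\dd\mu_l+\mathcal O(\|y\|^{l+1}),\\
\dd\beta&=\frac{\rho_{l+1}}{l!}\,\dd\mu_2\wedge\dd\mu_l+\mathcal O(\|y\|^{l+2}).
\end{align*}
Since $\kappa^2\dd b=\kappa\,\dd\beta-\dd\kappa\wedge\beta$, we obtain
\begin{equation}\label{eq:curl}
\kappa^2\dd b=\frac{\rho_0\rho_{l+1}-\rho_2\rho_{l-1}}{l!}\,\dd\mu_2\wedge\dd\mu_l+\mathcal O(\|y\|^{l+2}).
\end{equation}

The Fourier transform of $\rho$ is $|\E e^{\mathrm i\theta\nu}|^2\ge0$. Let $\Theta$ have density proportional to it. Then $\rho_j=(-1)^{j/2}\rho_0\E\Theta^j$ for even $j$. In particular $\rho_{l-1}\ne0$, so $b\not\equiv0$. Moreover,
\[
|\rho_0\rho_{l+1}-\rho_2\rho_{l-1}|=\rho_0^2\,\mathrm{Cov}(\Theta^2,\Theta^{l-1})>0,
\]
because both variables are strictly increasing in $|\Theta|$.

The form $\dd\mu_2\wedge\dd\mu_l$ has homogeneous coefficients of degree $l$. It remains to show that it is not identically zero when the span of the support of $a$ has dimension at least two. In that span, $\{\mu_2=1\}$ is a connected ellipsoid. If the form vanished, $\mu_l$ would be constant on this ellipsoid. Being odd, it would be zero there, and hence everywhere. This contradicts the choice of $l$. \hfill$\square$

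\subsection{Convergence analysis}

When $b$ is a gradient, the usual analysis of biased stochastic gradient descent applies. It gives the order that \cite{chen2026} obtain for shared samples.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:noise} and~\ref{as:objective} hold, and let $a$ be symmetric or supported on a line. For $T\ge d^2$, run \eqref{eq:alg} with $\delta=(d^2/T)^{1/6}$ and $\eta=\delta/(d\sqrt T)$. Then
\[
\frac1T\sum_{t=1}^T\E\|v(x_t)\|\le C\Big(\frac{d^2}T\Big)^{1/6}.
\]
If $a$ is symmetric, then $v=\nabla F$.
\end{theorem}

\textit{Proof.} By Lemmas~\ref{lem:basic} and~\ref{lem:curl}, $v=\nabla V$ for a function $V$ whose gradient and Hessian are bounded by $C$. Normalize it so that $\min_{\mathcal X}V=0$. Then $V(0)\le C$. Integrating Assumption~\ref{as:objective} along rays in $y$ and in $z$ gives $V(x)\ge\max\{0,\|y\|-4\}$.

By \eqref{eq:mean}, $\langle v(x_t),\E[g_t\mid x_t]\rangle\ge\kappa(y_t)\|v(x_t)\|^2-C\delta^2$. Also $\|g_t\|=d/\delta$ and $\eta\delta^2=\eta^2d^2/\delta^2=1/T$. Smoothness of $V$ gives
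\[
\E V(x_{t+1})\le\E V(x_t)-\eta\,\E\big[\kappa(y_t)\|v(x_t)\|^2\big]+C/T .
\]
Summing shows that $\E V(x_t)\le C$ for $t\le T$, and therefore $\E[1/\kappa(y_t)]\le C$. It also shows that
\[
\frac1T\sum_{t=1}^T\E\big[\kappa(y_t)\|v(x_t)\|^2\big]\le\frac C{\eta T}=C\delta^2 .
\]
The Cauchy--Schwarz inequality completes the proof. \hfill$\square$

For an arbitrary noise law, one can fall back on exhaustive search.

\begin{proposition}\label{prop:grid}
Under Assumptions~\ref{as:noise} and~\ref{as:objective}, for $\varepsilon\le1$, a point with $\|v(x)\|\le\varepsilon$ can be found with probability $0.9$ using $(C/\varepsilon)^{d+5}$ comparisons.
\end{proposition}

\textit{Proof.} Take a $c\varepsilon$-net of $\mathcal X$ with at most $(C/\varepsilon)^d$ points. At each point, average $\mathrm{poly}(d)\,\varepsilon^{-4}\log(2/\varepsilon)$ copies of the estimator in \eqref{eq:alg}, with $\delta$ a small multiple of $\varepsilon$. By \eqref{eq:mean} and Hoeffding's inequality, all averages are within $c\varepsilon$ of $2\kappa v$ with probability $0.9$. The field $v$ is Lipschitz and vanishes somewhere in $\mathcal X$, and $\kappa$ is bounded above and away from zero there. For small $c$, the point whose average has the least norm is therefore a solution. \hfill$\square$

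\subsection{Lower bound}

We now allow any adaptive randomized algorithm, and we let it know the noise law. A \emph{query} is either a comparison or a request for $F$ and all its derivatives at one point.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:noise} hold, and let $a$ be neither symmetric nor supported on a line. There are constants $L_0,c>0$ depending only on the noise law, and $c_d>0$ depending also on $d$, with the following property. Let $L\ge L_0$, $d\ge k+11$ and $T\ge1$. For every algorithm making at most $T$ queries, there is $F\in C^\infty$ satisfying Assumption~\ref{as:objective} such that, with probability at least $1/2$, every point $x$ queried or returned satisfies
\[
\|v(x)\|>\max\Big\{c\,T^{-1/\lfloor(d-k-3)/8\rfloor},\ c_d\,T^{-1/(d-k-10)}\Big\}.
\]
\end{theorem}

In particular, $\frac1T\sum_t\E\|v(x_t)\|\ge c/4$ in the worst case for all $T\le2^{\lfloor(d-k-3)/8\rfloor}$. This holds for \eqref{eq:alg} with any parameters, and for the queried iterates of any other method.

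The proof hides all solutions at the end of a long tube. A tube with a forward core and a backward shell goes back to \cite{hirsch1989}. Separated codewords were used for constant Euclidean accuracy by \cite{rubinstein2016}, and paths that change one symbol at a time by \cite{chenteng2007}. The new task is to drive such a tube using only a gradient and the prescribed field $b$. For this we use a rapidly turning spiral, in the manner of \cite{nash1954}, and tie the noisy coordinates to it.

\textit{Proof.} Fix integers $n\ge1$ and $J\ge2$ with $d-k\ge3+(J+6)n$. Let $1/r$ be an integer, with $r$ below a small constant $r_0$ that depends only on the noise law. The constants in Steps 2--4 do not depend on $n$, $J$ or $r$.

\textit{Step 1: a hidden list.} Let $\Sigma$ be a maximal subset of the ball of radius $1/J$ in $\R^n$ that contains $0$ and has pairwise distances at least $10r$. By a volume comparison,
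\[
M:=|\Sigma|\ge(10Jr)^{-n}.
\]
We will take $M\ge M_0(J)$, where $M_0(J)\ge J$ is large enough that $2(J+1)M^J/M!\le0.1$ for all such $M$.

A \emph{word} is an element of $\Sigma^J$. An \emph{ordering} is a list $\omega=(\omega_0,\dots,\omega_m)$ of all words with $\omega_0=0$, so $m=M^J-1$. Its \emph{links} are the pairs $(\omega_i,\omega_{i+1})$. We traverse a link $(w,w')$ by overwriting the symbols of $w$ from left to right, as in the routing scheme of \cite{valiant1981}. The link \emph{uses the sites} $(j,w^{(j)})$, $1\le j\le J+1$, where $w^{(j)}$ consists of the first $j-1$ symbols of $w'$ and the remaining symbols of $w$.

Call $\omega$ \emph{good} if no site is used by more than $M$ links. At most $m+1$ pairs of words can use a given site. In a uniformly random ordering, $M$ given pairs are all links with probability at most $(m-M)!/m!$. Since $\binom{m+1}M(m-M)!/m!\le2/M!$, a union bound over the $(J+1)M^J$ sites gives
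\begin{equation}\label{eq:good}
\Pr(\omega\text{ is not good})\le0.1 .
\end{equation}

Fix a good ordering. Traversing its links takes $N=mJ$ moves, numbered from $0$. Move $i$ starts from a word $w_i$ and overwrites position $j_i$. Its \emph{rank} is the position of its link among the links that use $(j_i,w_i)$, in a fixed order on pairs of words. Add a final move $N$, with $w_N=\omega_m$, $j_N=1$ and rank $1$.

The \emph{tag} $\tau_i$ consists of $j_i$, the $j_i$-th symbol of $w_i$, and the rank. Identify $\{1,\dots,M\}$ with $\Sigma$, sending $1$ to $0$. Then $\tau_i\in\Sigma^3$ and $\tau_0=0$. Tags and words have norm at most $1$. The \emph{key} of move $i$ consists of $\tau_i$ and the symbols of $w_i$ outside position $j_i$. A key determines the site and the rank, and no link uses $(1,\omega_m)$. Hence all keys are distinct.

\textit{Step 2: a curve.} Fix smooth nondecreasing functions $h$ and $\alpha$. Let $h(s)=s$ for $s\le5/2$, and let $h$ be constant and at most $3$ on $[3,\infty)$. Let $\alpha=0$ on $(-\infty,1]$ and $\alpha=1$ on $[2,\infty)$.

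Let $(\tau(s),w(s))$ equal $(\tau_i,w_i)$ on $[2i+\frac74,2i+\frac{13}4]$. Between these intervals it follows the straight segment with a fixed smooth profile. It is constant before the first interval and after the last. On $I=[-3,2N+\frac72]$ define
\begin{align*}
\Gamma(s)=\big(&h(s),\ \alpha(s)\cos\pi s,\ \alpha(s)\sin\pi s,\\
&\tau(s),\ \tau(s-1),\ w(s)\big)\in\R^{d-k},
\end{align*}
padded with zeros. We call the last three groups of coordinates the two \emph{tag blocks} and the \emph{word block}. We have $\|\Gamma\|\le\sqrt{13}$ and $\|\Gamma'\|\ge1$, and the first three derivatives of $\Gamma$ are bounded by $C$.

Call $[2i+2,2i+3]$ and $[2i+3,2i+4]$ the two halves of \emph{lap} $i$. Within distance $1/4$ of the first half, $\tau(s)=\tau_i$. Within distance $1/4$ of the second half, $\tau(s-1)=\tau_i$. In both cases $w(s)$ agrees with $w_i$ outside position $j_i$, so $\Gamma(s)$ displays the key of move $i$.

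We claim that
\begin{equation}\label{eq:sep}
\|\Gamma(s')-\Gamma(s)\|\ge\min\{s'-s,10r\}\qquad(s<s').
\end{equation}
If $s\le2$, then $h(s')-h(s)\ge\min\{s'-s,1/2\}$. Otherwise write $s'-s=2l+\theta$, with $l$ an integer and $|\theta|\le1$. The two circular coordinates are at distance at least $2|\theta|$, which suffices if $l=0$ or $|\theta|\ge1/4$. In the remaining case, $s$ and $s'$ are within $1/4$ of corresponding halves of different laps. The keys of these laps differ. So either the tags differ in the same block, or the tags agree and one of the fixed symbols differs. Both give distance at least $10r$.

\textit{Step 3: a field around the curve.} Suppose $\mathrm{dist}(z,\Gamma(I))<5r$. By \eqref{eq:sep}, the parameters with $\|z-\Gamma(s)\|<5r$ span an interval of length at most $10r$. On it, $\frac12\|z-\Gamma(s)\|^2$ has second derivative at least $1-Cr\ge1/2$. The nearest parameter $s=s(z)$ is therefore unique and continuous. Put $z^\perp=z-\Gamma(s)$ and $\lambda=\|z^\perp\|/r$. Where $s$ is interior to $I$, we have $z^\perp\perp\Gamma'(s)$. By the implicit function theorem, $s$ is smooth there, with
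\[
\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\langle z^\perp,\Gamma''(s)\rangle},\qquad
\nabla\lambda=\frac{z^\perp}{r\|z^\perp\|}.
\]
Hence $c\le\|\nabla s\|\le C$ and $\|\nabla^2s\|\le C$. Also $\|\nabla^2\lambda\|\le C/r^2$ for $\lambda\ge1/2$.

Choose smooth nonnegative cutoffs, with transitions of fixed shape, as follows.
\begin{itemize}
\item $\phi(s)$ vanishes outside $[-2,2N+3]$, equals $1$ on $[-1,2N+2]$, and is nondecreasing on $[-2,-1]$.
\item $\chi(\lambda)$ is nonincreasing, is constant on $[0,\frac12]$, has slope $-1$ on $[1,2]$, and vanishes on $[3,\infty)$.
\item $\psi_-(\lambda)$ equals $1$ on $[0,1]$ and vanishes on $[1.4,\infty)$.
\item $\psi_+(\lambda)$ equals $1$ on $[2,3]$ and vanishes outside $[1.6,4]$.
\end{itemize}
Take a constant $B$ with $\pi B^2\|\nabla s\|\ge2$, and set
\begin{align*}
A_-&=B\phi(s)\psi_-(\lambda),\quad A_+=B\phi(s)\alpha(s+1)\psi_+(\lambda),\\
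p&=r(A_++A_-)\cos(\pi s/r),\\
q&=r(A_+-A_-)\sin(\pi s/r),\\
W&=r\sqrt{r^2+\|z\|^2}-2r^2\phi(s)\chi(\lambda).
\end{align*}
The terms containing $\phi$ extend smoothly by zero to $\R^{d-k}$, and they vanish near $\{\|z\|\ge4\}$. The derivative bounds above give
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|\nabla^jp\|+\|\nabla^jq\|\le Cr^{1-j}\quad(j=0,1,2),\\
\|\nabla W\|+\|\nabla^2W\|\le C .
\end{gathered}
\end{equation}
The supports of $A_+$ and $A_-$ are disjoint. Therefore $\nabla W+p\nabla q-q\nabla p=rU$, where $\hat z=z/\sqrt{r^2+\|z\|^2}$ and
\[
U=\hat z+2\phi|\chi'|\frac{z^\perp}{\|z^\perp\|}+\big(\pi A_+^2-\pi A_-^2-2r\phi'\chi\big)\nabla s .
\]
We claim that
\begin{equation}\label{eq:margin}
\begin{gathered}
\|U(z)\|\ge\tfrac12\ \text{ unless the word block of $z$}\\
\text{is within $4r$ of $\omega_m$.}
\end{gathered}
\end{equation}

Outside $\{\lambda\le4,\ -2\le s\le2N+3\}$ we have $U=\hat z$ and $\|z\|\ge r$, so $\|U\|\ge1/\sqrt2$. Inside this set, points with $s\ge2N+2$ are covered by the exception. The remaining points fall into the cases below. We use that $\|\hat z\|<1$ and that the last two terms of $U$ are orthogonal.
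\begin{enumerate}
\item Let $s\ge-1$ and $\lambda\le1$, or let $s\ge1$ and $2\le\lambda\le3$. The last term has norm at least $2$, so $\|U\|\ge1$.
\item Let $s\ge-1$ and $1\le\lambda\le2$. The middle term has norm $2$, so $\|U\|\ge1$.
\item Let $s\le-1$, or let $|s|\le1$ and $\lambda\ge2$. Here $z=se_1+z^\perp$ and $\nabla s=e_1$, where $e_1$ is the first coordinate vector. The coefficient of $\nabla s$ is zero or has the sign of $s$. Hence $\langle U,z\rangle\ge\langle\hat z,z\rangle$, and $\|U\|\ge\|\hat z\|\ge1/\sqrt2$.
\item Let $1\le s\le3$ and $\lambda\ge3$. Then $U-\hat z$ is a nonnegative multiple of $\Gamma'$. Also $\langle\Gamma,\Gamma'\rangle=hh'+\alpha\alpha'\ge0$ and $\|\Gamma\|\ge1$. Thus $\|U\|\ge\langle\hat z,\Gamma\rangle/\|\Gamma\|\ge1/2$.
\item Let $s\ge3$ and $\lambda\ge3$. Then $U-\hat z$ is a multiple of $\Gamma'$, which is orthogonal to $e_1$. Thus $\langle U,e_1\rangle\ge(\frac52-4r)/4\ge1/2$.
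\end{enumerate}
This proves \eqref{eq:margin}.

\textit{Step 4: the objective.} Take $y^\circ$ from Lemma~\ref{lem:curl}, write $\bar y=y-y^\circ$, and put
\[
H(\bar y)=\frac{\Lambda\bar y}{\sqrt{1+\|\bar y\|^2}}+b(y^\circ+\bar y)-b(y^\circ).
\]
The field $b$ is bounded and Lipschitz, and $\sqrt{1+\|\bar y\|^2}$ is strongly convex on the unit ball. We can therefore fix $\Lambda\ge4\bar a+4$ so large that
\begin{equation}\label{eq:H}
\begin{aligned}
\|H(\bar y)\|&\ge\min\{\|\bar y\|,1\}&&\text{on }\R^k,\\
\|H(\bar y)-H(\bar y')\|&\ge\|\bar y-\bar y'\|&&\text{on the unit ball.}
\end{aligned}
\end{equation}
Moreover, $H(0)=0$ and $DH(0)$ is not symmetric. After relabeling coordinates, $\partial_1H_2(0)\ne\partial_2H_1(0)$.

We put $H$ in Darboux normal form on the plane of these two coordinates. Define
\[
S_0=\int_0^{\bar y_1}H_1(\theta,\bar y_2)\,\dd\theta,\quad
\mathsf p=\frac{H_2-\partial_2S_0}2,\quad \mathsf q=\bar y_2 .
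\]
Then $H_1\dd\bar y_1+H_2\dd\bar y_2=\dd S_0+2\mathsf p\,\dd\mathsf q$. Since $\mathsf p(0)=0$ and $\partial_1\mathsf p(0)\ne0$, the map $(\mathsf p,\mathsf q)$ has a smooth local inverse $\Psi$ with $\Psi(0)=0$. Regard $\Psi$ as a map into $\R^k$, and let $S=S_0\circ\Psi+\mathsf{pq}$. The pullback of $H$ is
\begin{equation}\label{eq:darboux}
\Psi^*H=\dd S+\mathsf p\,\dd\mathsf q-\mathsf q\,\dd\mathsf p .
\end{equation}
In particular $\nabla S(0)=0$.

For small $r_0$ we may define $Y(z)=\Psi(p(z),q(z))$ and $K(z)=H(Y(z))$. By \eqref{eq:bounds}, their derivatives of order $j\le2$ are at most $Cr^{1-j}$. Fix $C_1$ with $\|Y\|,\|K\|\le C_1r$, and require $(C_1+1)r_0<1$. Let $\Pi:\R^k\to\R^k$ be a smooth coordinatewise truncation that is the identity on $\{\|\bar y\|\le(C_1+1)r\}$ and satisfies $\|\Pi\|\le Cr$, $\|D\Pi\|\le1$ and $\|D^2\Pi\|\le C/r$. Define
\begin{equation}\label{eq:F}
\begin{aligned}
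F(y,z)={}&\Lambda\sqrt{1+\|\bar y\|^2}-\langle b(y^\circ),\bar y\rangle+W(z)\\
&-S(p(z),q(z))-\langle K(z),\Pi(\bar y)-Y(z)\rangle .
\end{aligned}
\end{equation}

In the Hessians of the last two terms, every factor of size $C/r$ multiplies a factor of size $Cr$. Hence $\|\nabla F\|,\|\nabla^2F\|\le L_0$, where $L_0$ depends only on the noise law. For $\|z\|\ge4$ we have $\nabla_zF=r\hat z$. For $\|y\|\ge4$, the bound $\|y^\circ\|\le1$ gives
\[
\langle\nabla_yF+a,y\rangle\ge(\Lambda/2-2\bar a-1)\|y\|\ge\|y\| .
\]
So Assumption~\ref{as:objective} holds.

By \eqref{eq:darboux}, $DY^\top K=\nabla[S(p,q)]+p\nabla q-q\nabla p$. The two components of $v$ are therefore
\begin{align*}
v_y&=H(\bar y)-D\Pi(\bar y)^\top K(z),\\
v_z&=rU(z)-DK(z)^\top\big(\Pi(\bar y)-Y(z)\big).
\end{align*}
Suppose $\|v(x)\|\le c_0r$, where $c_0\le1$. Then $\|H(\bar y)\|\le(C_1+1)r$, so \eqref{eq:H} gives $\Pi(\bar y)=\bar y$ and $D\Pi(\bar y)=\mathrm{Id}$. Hence $v_y=H(\bar y)-H(Y)$, and \eqref{eq:H} gives $\|\bar y-Y\|\le c_0r$. The formula for $v_z$ now yields $\|U(z)\|\le Cc_0$. Fix $c_0$ so that this is below $1/2$. By \eqref{eq:margin},
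\begin{equation}\label{eq:reveal}
\begin{gathered}
\|v(x)\|\le c_0r\ \text{ implies that the word block of $z$}\\
\text{is within $4r$ of $\omega_m$.}
\end{gathered}
\end{equation}

\textit{Step 5: counting queries.} A \emph{lookup} of a site returns all links that use it. We first show that eight lookups determine $F$ and all its derivatives at a point $(y,z)$.

It suffices to know the arcs of $\Gamma$ within distance $5r$ of $z$, together with $\phi(s)$, $\alpha(s+1)$ and the phase $\pi s/r$ modulo $2\pi$ along them. The arc $s\le2$ is fixed. Each tag block of $z$ is at distance less than $5r$ from at most one tag. Rounding the relevant symbols of the word block then gives at most two candidate keys. Only their laps can come that close to $z$.

One lookup decides whether a candidate key occurs and identifies its link. The initial move is recognized by its key, and the final move by an empty answer at a site $(1,w)$. One more lookup gives the next tag. At most two give the previous tag: when $j_i=1$, first look up $(J+1,w_i)$ to find the preceding link. These data determine the lap and its cutoffs up to a shift of $s$ by an even integer. Such a shift preserves the phase because $1/r$ is an integer.

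For each point we add a ninth lookup, at $(1,w)$, if the word block of $z$ is within $4r$ of a word $w$. Fix the random choices of the algorithm and the noise samples. A comparison is then determined by two values of $F$. On good orderings, the run becomes a deterministic procedure with at most $9(2T+1)\le27T$ lookups, and it sees at most $27TM$ links. By \eqref{eq:reveal}, if a queried or returned point has $\|v\|\le c_0r$, then the site $(1,\omega_m)$ is looked up.

We bound the probability of this event by a switching argument, in the spirit of the relational adversary method of \cite{aaronson2006}. Draw $\omega$ uniformly. Independently, mark two of its links, at uniformly random positions $0\le i<j<m$. Let
\[
\omega'=(\omega_0,\dots,\omega_i,\ \omega_{j+1},\dots,\omega_m,\ \omega_{i+1},\dots,\omega_j),
\]
with marked links $(\omega_i,\omega_{j+1})$ and $(\omega_m,\omega_{i+1})$. This operation is an involution on marked orderings, so $\omega'$ with its marks is also uniform. For each of $\omega$ and $\omega'$, the probability that it is good and its run sees a marked link is at most $54TM/m$.

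Suppose both orderings are good and neither run sees a marked link. They have the same unmarked links, so by induction the two runs make the same lookups and receive the same answers. They cannot look up $(1,\omega_m)$, because a marked link of $\omega'$ uses that site. With \eqref{eq:good}, we get
\[
\Pr\big((1,\omega_m)\text{ is looked up}\mid\omega\text{ good}\big)\le\frac{108TM/m+0.1}{0.9}.
\]
This is below $1/2$ if $T\le M^{J-1}/1000$. Now average over the randomness that we fixed. For some good ordering, with probability at least $1/2$, all queried and returned points have $\|v\|>c_0r$.

It remains to choose the parameters. For the first bound, take $J=2$, $n=\lfloor(d-k-3)/8\rfloor$ and $1/r=\lceil CT^{1/n}\rceil$. For the second, take $n=1$, $J=d-k-9$ and $1/r=\lceil C_dT^{1/(J-1)}\rceil$. If $C$ and $C_d$ are large enough, both choices give $r\le r_0$, $M\ge M_0(J)$ and $M^{J-1}\ge1000T$. Using whichever gives the larger bound proves the theorem. \hfill$\square$

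\section{Example}\label{sec:example}

Let $k=2$, and let $\nu$ be Gaussian with variance $1/2$. We compare two laws for $a$: uniform on the vertices of a square, and uniform on the vertices of an equilateral triangle. Both polygons are inscribed in the unit circle and have a vertex at $(1,0)$. Both laws have covariance $\frac12\mathrm{Id}$, so they give the same gradient variance and the same value variance at every point.

The square is symmetric. By Theorem~\ref{thm:upper}, algorithm \eqref{eq:alg} brings the average of $\E\|v(x_t)\|=\E\|\nabla F(x_t)\|$ below $\varepsilon$ with $\mathcal O(d^2\varepsilon^{-6})$ comparisons.

For the triangle, $\mu_2=\|y\|^2/2$ and $\mu_3=(y_1^3-3y_1y_2^2)/4$. Since $\rho_2=-\rho_0$ and $\rho_4=3\rho_0$, formula \eqref{eq:curl} becomes
\[
\partial_1b_2-\partial_2b_1=\tfrac14(y_2^3-3y_1^2y_2)+\mathcal O(\|y\|^5).
\]
For $L\ge L_0$ and $d\ge13$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:grid} place the number of comparisons needed between $\varepsilon^{-(d-12)}$ and $\varepsilon^{-(d+5)}$, up to factors depending on $d$ and $L$. The parameters $\sigma$ and $\sigma_f$ therefore do not decide whether the problem is tractable.

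Three atoms is the smallest number for which hardness can occur. Every two-point law of $a$ lies on a line, and every law on three non-collinear points falls under Theorem~\ref{thm:lower}.

\section{Conclusions}\label{sec:conclusion}

In the additive model \eqref{eq:model}, with a large enough smoothness constant, stationarity for the comparisons can be reached with polynomially many queries exactly when the gradient noise is symmetric or supported on a line. In those cases the algorithm of \cite{wang2025} already achieves it. In all other cases no algorithm improves on the exponent of exhaustive search by more than $k+15$. The obstacle is the independence of the two evaluations: if they shared the vector $a$, then $\Delta=0$ and $v=\nabla F$.

The lower bound does not apply to minimizing $\|\nabla F\|$, which is easy with exact gradients. We have not determined the complexity for convex objectives or for $L<L_0$, nor the optimal polynomial rate in Theorem~\ref{thm:upper}.

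\end{document}
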